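# On the Iterates of the Nonmonotone Accelerated Proximal Gradient Method: Noncritical Accumulation Points, Reflection Cycles and the Exponent 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract** The monotone and nonmonotone accelerated proximal gradient methods of Li and Lin minimize a coercive sum $f+g$ of a smooth function and a lower semicontinuous function. Rates for their function values are known under the Kurdyka-Łojasiewicz (KŁ) property, but the convergence of their iterates was left open. We show that every accumulation point is the midpoint of two critical points, and that for the nonmonotone method with nonconvex $g$ it need not be critical. Suppose next that $g$ is convex and continuous on its domain, that there are finitely many critical points, and that a nonresonance condition holds. Then the iterates either converge or follow a periodic cycle of local minimizers given by a reflection rule. If moreover $g=0$, $f\in C^4$, and the desingularizing function is a multiple of $t^\theta$ with $\theta>1/4$, the iterates converge. The value $1/4$ is sharp. For all parameter values there is a rational function on $\mathbb R^3$, satisfying these assumptions with $\theta=1/4$, on which both methods alternate forever between two global minimizers from almost every point of a prescribed bounded set. With a convex polyhedral $g$ and equal stepsizes, this can happen even for $\theta=1/2$. When $f$ and $g$ are convex, the iterates always converge.

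**Keywords** accelerated proximal gradient method, Kurdyka-Łojasiewicz exponent, convergence of iterates, counterexample

**Mathematics Subject Classification** 90C26 · 90C25 · 65K05

## 1 Introduction

The proximal gradient method minimizes the sum of a smooth and a nonsmooth function. For convex problems, the extrapolation used in FISTA [2] improves its rate to $O(k^{-2})$, and the monotone variant in [3] keeps this rate. Convergence of the iterates with the classical extrapolation parameters was proved only recently, by Jang and Ryu [7] and by Boţ, Fadili and Nguyen [5].

For nonconvex problems, convergence of the iterates is usually derived from the KŁ property [1,4]. We consider

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x),$$

where $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $F$ is coercive. Li and Lin [11] extended FISTA to (P) by comparing each extrapolated step with an ordinary one. This is their monotone method, mAPG. Their nonmonotone method, nmAPG, skips the comparison when a test of Zhang-Hager type [15] is passed. They proved the $O(k^{-2})$ rate in the convex case, criticality along subsequences, and KŁ rates for the function values of mAPG. A related method is analysed in [12].

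Wang and Liu [14] obtained the KŁ rates for the function values of nmAPG and pointed out that the convergence of its iterates is unknown. For that reason they changed the acceptance test so that it controls $\|x_k-x_{k-1}\|^2$. Methods with such a test are now well understood through the work of Qian, Tao, Pan and Qi [13], Kanzow and Lehmann [9], and Jia and Wang [8]. These results do not apply to mAPG or nmAPG, whose tests do not control this quantity.

**Our contributions** We study the two original methods. As in [14], the KŁ exponent $\theta$ refers to the desingularizing function $\frac C\theta t^\theta$.

1. Every accumulation point is the midpoint of two critical points (Theorem 3.1). For nmAPG with nonconvex $g$, it can fail to be critical (Theorem 3.2). This corrects the general claim in the abstract of [11] and the statement recalled in [14, Theorem 3.1].
2. Let $g$ be convex and continuous on its domain, let $F$ have finitely many critical points, and assume the nonresonance condition (R) of Section 4. Then the iterates converge or follow a periodic *reflection cycle* (Theorem 4.1). If also $g=0$, $f\in C^4$ and $\theta>1/4$, they converge (Theorem 4.2).
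3. The last statement fails for $\theta=1/4$, for a rational $f$ and a set of initial points of positive measure (Theorem 5.1). With a convex polyhedral $g$ and stepsizes $\lambda_x\le\lambda_y$, divergence can occur for $\theta=1/2$ (Theorem 5.2). The question in [14] therefore has a negative answer in general.
4. If $f$ and $g$ are convex, the iterates converge without any KŁ assumption (Theorem 4.3).

The number $1/4$ comes from a comparison of two rates. While its candidates are being rejected, the method runs a second gradient sequence, pulled toward the current iterate with weight about $1/k$, as in Halpern's iteration [6]. That sequence may approach another minimizer with the same value. If that minimizer is nondegenerate in the direction of the pull, the pull costs about $k^{-2}$ in function value. The current iterate has an error of order $k^{-1/(1-2\theta)}$, and the two orders agree at $\theta=1/4$.

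Section 2 contains preliminaries. Section 3 describes the accumulation points, Section 4 proves the convergence results, and Section 5 shows that the exponent is sharp. Two technical proofs are given in the appendices.

## 2 Preliminaries

We write $\partial F$ for the limiting subdifferential, $\operatorname{crit}F=\{x:0\in\partial F(x)\}$, and $B(x,r)$ for a closed ball. For $0<\lambda<1/L$, let $T_\lambda(x)$ be an element of $\operatorname{prox}_{\lambda g}(x-\lambda\nabla f(x))$. We use two standard facts [1,4]:

$$F(T_\lambda(x))\le F(x)-\Big(\frac1{2\lambda}-\frac L2\Big)\|T_\lambda(x)-x\|^2,\tag{1}$$

$$w_i\to \bar x\ \text{ and }\ T_\lambda(w_i)\to\bar x\quad\Longrightarrow\quad \bar x\in\operatorname{crit}F.\tag{2}$$

If $g$ is convex, $T_\lambda$ is Lipschitz continuous and its fixed points are the critical points.

**Definition 2.1** $F$ has *KŁ exponent* $\theta\in(0,1)$ at $\bar x$ if there is $C>0$ such that $C\operatorname{dist}(0,\partial F(x))\ge(F(x)-F(\bar x))^{1-\theta}$ whenever $x$ is near $\bar x$ and $F(x)-F(\bar x)$ is positive and small.

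Let $t_{-1}=0$ and, for $k\ge0$,

$$t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2,\qquad \tau_k=\frac{t_{k-1}}{t_k},\qquad\beta_k=\frac{t_{k-1}-1}{t_k}.$$

Then $t_k^2-t_k=t_{k-1}^2$, $t_k\ge 1+k/2$, $t_k\sim k/2$, $1-\tau_k\sim1/k$ and $1-\beta_k\sim3/k$. Also $\beta_1=0$, and $\beta_k>0$ for $k\ge2$.

**Algorithm 1** (nmAPG [11])

*Step 0.* Take $z_0=x_0=x_{-1}\in\operatorname{dom}F$, $\lambda_x,\lambda_y\in(0,1/L)$, $\delta>0$, $\eta\in[0,1)$, $c_0=F(x_0)$ and $q_0=1$.

*Step $k$.* Compute

$$y_k=x_{k-1}+\tau_{k-1}(z_{k-1}-x_{k-1})+\beta_{k-1}(x_{k-1}-x_{k-2}),\qquad z_k=T_{\lambda_y}(y_k).$$

Set $x_k=z_k$ if

$$F(z_k)\le c_{k-1}-\delta\|z_k-y_k\|^2.\tag{3}$$

Otherwise compute $v_k=T_{\lambda_x}(x_{k-1})$, and set $x_k=z_k$ if $F(z_k)\le F(v_k)$ and $x_k=v_k$ if not. Finally put $q_k=1+\eta q_{k-1}$ and $c_k=(\eta q_{k-1}c_{k-1}+F(x_k))/q_k$.

The method mAPG omits the test (3) and always makes the comparison. **All results below, except Theorem 3.2, hold for both methods.**

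Let $\Omega_1$ be the set of steps decided by (3), and $\Omega_2$ the set of the other steps. Step $k$ is *accepted* if $z_k$ is chosen, and *rejected* otherwise. In particular, it is accepted whenever $F(z_k)<F(T_{\lambda_x}(x_{k-1}))$.

We will use the identity

$$y_{k+1}=T_{\lambda_y}(y_k)+e_k,\qquad e_k=(1-\tau_k)(x_k-z_k)+\beta_k(x_k-x_{k-1}).\tag{4}$$

With $u_k=x_{k-1}+t_{k-1}(z_k-x_{k-1})$, we also have

$$y_{k+1}=x_k+\frac{u_k-x_k}{t_k},\qquad z_{k+1}=x_k+\frac{u_{k+1}-x_k}{t_k}.\tag{5}$$

**Lemma 2.1** [11,14] *The sequence $\{x_k\}$ is bounded, $F(x_k)\le c_k\le c_{k-1}$, and $F(x_k)$ and $c_k$ have a common limit $F^*$. Put $d_k=\|z_k-y_k\|$ for $k\in\Omega_1$ and $d_k=\|v_k-x_{k-1}\|$ for $k\in\Omega_2$. Then $d_k\to0$, and for some $\delta_0>0$,*

$$\delta_0d_k^2\le c_{k-1}-F(x_k)\le\frac{c_{k-1}-c_k}{1-\eta}.\tag{6}$$

*Proof* Suppose $F(x_{k-1})\le c_{k-1}$. Then (1) and (3) give the first inequality in (6), and hence $F(x_k)\le c_k\le c_{k-1}$. The second inequality follows from $c_{k-1}-F(x_k)=q_k(c_{k-1}-c_k)$. Coercivity gives the remaining assertions. ∎

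The next lemma is a form of the classical stability of attracting fixed points under small perturbations. It is proved in Appendix A.

**Lemma 2.2** *Let $g$ be convex and continuous on its domain, and let $T=T_\lambda$.*

(i) *Let $K$ be compact with $T(K)\subset K$, and let $s$ be the only critical point in $K$. Then $T^i\to s$ uniformly on $K$, and every sequence in $K$ with $w_{i+1}-T(w_i)\to0$ converges to $s$.*

(ii) *Let $s$ be a local minimizer and an isolated critical point, and let $T^i(a)\to s$. For every $\varepsilon>0$ there is $\sigma>0$ with the following property. If a finite or infinite sequence satisfies $\|w_0-a\|\le\sigma$ and $\|w_{i+1}-T(w_i)\|\le\sigma$, then $\|w_i-T^i(a)\|\le\varepsilon$ for all $i$.*

## 3 The accumulation points of the nonmonotone APG

Inequality (6) gives no stationarity information about $x_k$ when $k\in\Omega_2$ is accepted and $k+1\in\Omega_1$. The next two theorems describe what can happen along such indices.

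**Theorem 3.1** *Every accumulation point of $\{x_k\}$ equals $(p+p')/2$, where $p$ and $p'$ are critical accumulation points, possibly equal. For mAPG, every accumulation point is critical.*

*Proof* Let $x_{k_i}\to\bar x$. If $k_i\in\Omega_1$ infinitely often, or $k_i+1\in\Omega_2$ infinitely often, then $\bar x$ is critical by Lemma 2.1 and (2). This covers mAPG.

Otherwise we may assume that $k_i\in\Omega_2$, $k_i+1\in\Omega_1$, $x_{k_i-1}\to p$ and $x_{k_i+1}\to p'$. Both $p$ and $p'$ are critical by the first paragraph. If infinitely many steps $k_i$ are rejected, then $\bar x=p$. If not, then $y_{k_i+1}\to2\bar x-p$. Since $k_i+1\in\Omega_1$, also $y_{k_i+1}\to p'$. ∎

**Theorem 3.2** *Let $\lambda_x=\lambda_y=\lambda>0$, $\delta>0$ and $\eta\in[0,1)$. There are a problem (P) on $\mathbb R^3$, with $f=0$ and $g$ nonconvex, and an initial point for which nmAPG has strictly decreasing function values and a noncritical accumulation point.*

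*Proof* We take $g(\xi,h)=g_0(\xi)+\psi(h)$ with $\xi\in\mathbb R^2$ and $h\in\mathbb R$. We first construct the run $(\xi_k,h_k)$ in which every step is accepted, and then check that nmAPG follows it.

**Step 1.** Let $s_0=0$ and $s_{k+1}=\beta_ks_k+\lambda2^{-k-1}$. Since $1-\beta_k\sim3/k$, we have $s_k=O(k^{-2})$ and $2^ks_k\to\infty$. The numbers $h_k=\sum_{i>k}s_i$ decrease strictly to $0$. Choose an even, convex, coercive $C^1$ function $\psi$ with $\psi'(h_k)=2^{-k}$. Then

$$h_{k+1}=\operatorname{prox}_{\lambda\psi}(h_k-\beta_ks_k),$$

so $\{h_k\}$ is the accepted run for $\psi$. Put $r=0.01$. Fix $N\ge3$ such that $1-\beta_k\le r$ and $2^ks_k\ge\delta\lambda^2$ for all $k\ge N$.

**Step 2.** Let $w_0=0$, and let $w_j-w_{j-1}$, $j=1,\dots,10$, be the unit vectors with arguments

$$\tfrac\pi4\cdot(0,1,2,3,4,4,5,6,7,8).$$

Then $w_{10}=w_0$, and we read indices modulo $10$. Note that $w_{\pm1}=(\pm1,0)$. The point $2w_j-w_{j-1}$ is at distance at most $2\sin(\pi/8)<0.77$ from $w_{j+1}$, and at distance at least $1$ from every other $w_i$.

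Let $S$ consist of the ten points and the two segments

$$J_0=\{0\}\times[0,r],\qquad J_1=[1-r,1]\times\{0\}.$$

Put $g_0(0,s)=-s/(2\lambda)$ on $J_0$, and $g_0=0$ on the rest of $S$.

Let $\nu=(\cos\frac\pi8,\sin\frac\pi8)$. The isolated point $w_3$ is the only maximizer of $\langle\nu,\cdot\rangle$ on $S$. For a large number $D$, define $\xi_0,\dots,\xi_N$ by

$$\xi_N=w_2,\qquad\xi_1-\xi_0=\xi_2-\xi_1=D\nu,\qquad\xi_{k+1}-\xi_k=\beta_k(\xi_k-\xi_{k-1})\quad(2\le k<N).$$

Put $g_0(\xi_0)=2D^2/\lambda$, $g_0(\xi_1)=D^2/\lambda$, and $g_0(\xi_k)=0$ for $2\le k<N$. At all remaining points put $g_0=+\infty$.

The proximal map at $y$ minimizes $2\lambda g_0+\|\cdot-y\|^2$. For large $D$, it sends $\xi_0$ to $\xi_1$ and $\xi_1$ to $\xi_2$, and it fixes $\xi_2,\dots,\xi_N$. It sends the next extrapolated point, $w_2+D\beta_2\cdots\beta_N\nu$, to $w_3$. So the accepted run starts with $\xi_0,\dots,\xi_N=w_2,\ \xi_{N+1}=w_3$.

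Suppose $k>N$ and that $\xi_{k-1},\xi_k$ lie in the components of $S$ containing $w_{j-1},w_j$. The extrapolated point $y$ is within $4r$ of $2w_j-w_{j-1}$. Since $(0.77+4r)^2<(1-5r)^2-r$, the point $\xi_{k+1}$ lies in the component containing $w_{j+1}$.

- If that component is $J_0$, the second coordinate of $y$ is less than $-1/2$, and so $\xi_{k+1}=w_0$.
- If it is $J_1$, then $y=(\beta_k,0)\in J_1$, and so $\xi_{k+1}=y$.

Thus $\xi_k=w_0$ at every tenth step. Moreover $g_0(\xi_k)=0$ for $k\ge2$, and each such $\xi_k$ other than $w_0$ is fixed by the proximal map.

**Step 3.** Start nmAPG at $(\xi_0,h_0)$. In the first two steps $z_k=v_k$. Let $k\ge2$, and assume that all steps up to $k$ are accepted.

If $\xi_k\ne w_0$, then $v_{k+1}=(\xi_k,\operatorname{prox}_{\lambda\psi}(h_k))$. Since $\operatorname{prox}_{\lambda\psi}(h_k)>h_{k+1}>0$, we get $F(z_{k+1})<F(v_{k+1})$, and the step is accepted.

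If $\xi_k=w_0$, then $\|z_{k+1}-y_{k+1}\|=\lambda2^{-k-1}$ and

$$c_k-F(z_{k+1})\ge\psi(h_k)-\psi(h_{k+1})\ge2^{-k-1}s_{k+1}\ge\delta\|z_{k+1}-y_{k+1}\|^2.$$

Hence the step is accepted by (3).

Therefore $x_k=(\xi_k,h_k)$ for all $k$, the values decrease strictly, and the origin is an accumulation point. Every element of $\partial g_0(0)$ has second coordinate at most $-1/(2\lambda)$, so the origin is not critical. ∎

**Remark.** The variable $h$ only serves to avoid ties. Deleting it gives a semialgebraic example in the plane.

## 4 The convergence of the whole sequence

Theorems 4.1 and 4.2 use the following assumption.

**(A)** The function $g$ is convex and continuous on its domain, and $\operatorname{crit}F$ is finite.

Write $T=T_{\lambda_y}$. By (1) and (A), every orbit $T^i(a)$ converges to a critical point, which we denote by $\Pi(a)$. Let $\mathcal C=\{p\in\operatorname{crit}F:F(p)=F^*\}$. The nonresonance condition is:

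**(R)** For all distinct $p,p'\in\mathcal C$, we have $F\big(\frac{p+p'}2\big)\ne F^*$, and $\Pi(2p'-p)$ is a local minimizer of $F$.

**Remark.** If (R) holds at each of the finitely many critical values, it holds for every run. It allows several minimizers with the same value.

The condition is generic in the following sense. Let $g=0$, and let $f\in C^2$ have only nondegenerate critical points, none of which is the midpoint of two others. The basins of the local minimizers are open, and their union has full measure [10]. A small perturbation of $f$ near $2p'-p$ therefore moves $T(2p'-p)$ into one of them, and a small perturbation near the midpoint changes the value there. Treating the pairs in turn gives (R) at all levels without changing any critical point or critical value.

**Theorem 4.1** *Assume (A) and (R). Then either $\{x_k\}$ converges to a critical point, or there is a periodic sequence $\{p_j\}$ of local minimizers in $\mathcal C$ such that*

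$$p_{j+1}=\Pi(2p_j-p_{j-1})\ne p_j\qquad\text{and}\qquad\max_{k_j\le k<k_{j+1}}\|x_k-p_j\|\to0,\tag{7}$$

*where $k_1<k_2<\cdots$ are all the accepted steps from some index on.*

*Proof* **Step 1.** By (A), $F=F^*$ at every accumulation point. Theorem 3.1 and the first part of (R) then give $\operatorname{dist}(x_k,\mathcal C)\to0$. For large $k$, let $p(k)$ be the point of $\mathcal C$ nearest to $x_k$. By Lemma 2.1, $x_k-x_{k-1}\to0$ along the rejected steps. Hence $p(k)$ eventually changes only at accepted steps. If it changes finitely often, $\{x_k\}$ converges. Assume that it changes infinitely often.

**Step 2.** Let $k<K$ be consecutive accepted steps. Put $(p,p')=(p(k-1),p(k))$ and $a=2p'-p$, and suppose that $s=\Pi(a)$ is a local minimizer. As $k\to\infty$, we have $y_{k+1}=a+o(1)$. For $k<m<K$, the errors $e_m$ in (4) are uniformly $o(1)$ as long as $z_m$ stays in a fixed bounded set. Induction on $m$ with Lemma 2.2(ii) gives

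$$\max_{0\le i<K-k}\|y_{k+1+i}-T^i(a)\|\to0.\tag{8}$$

So $x_K=T(y_K)$ approaches the compact set $\{T^i(a):i\ge1\}\cup\{s\}$, whose only critical point is $s$. There are finitely many pairs $(p,p')$. Thus, for all large $k$,

$$(p(K-1),p(K))=(p',\Pi(2p'-p)).\tag{9}$$

**Step 3.** Start at a late accepted step with $p\ne p'$. By (R), rule (9) applies, and the second entry of the new pair is a local minimizer. If the two entries of the new pair were equal, (9) would apply again and would reproduce that pair forever. This contradicts the assumption in Step 1. Hence all later pairs have distinct entries and obey (9). They lie in a finite set, so they are eventually periodic. ∎

We next exclude cycles through nondegenerate minimizers of a smooth function. Comparing rates is not enough, because a candidate could pass very close to a minimizer at one isolated step. We show that this cannot happen on every turn of a cycle.

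**Theorem 4.2** *Let $g=0$ and assume (A) and (R). Suppose that one of the following holds at every local minimizer in $\mathcal C$:*

(1) *$f\in C^2$, and the Hessian is positive definite;*

(2) *$f\in C^4$, and $f$ has a KŁ exponent $\theta>1/4$.*

*Then $\{x_k\}$ converges to a critical point.*

*Proof* **Step 1.** We show that (2) implies (1). Let $s\in\mathcal C$ be a local minimizer. It is an isolated critical point, so the gradient flow from any nearby $x$ converges to $s$. Integrating the KŁ inequality along the flow gives

$$\|x-s\|\le\tfrac C\theta(f(x)-f(s))^\theta.$$

Suppose $\nabla^2f(s)d=0$ for a unit vector $d$. By minimality, the cubic term of $f(s+td)-f(s)$ vanishes too. Hence $|t|=O(|t|^{4\theta})$ as $t\to0$, which is impossible for $\theta>1/4$.

**Step 2.** Assume (1), and suppose that (7) holds. Near the points $p_j$, the quantities $f-F^*$, $\|\nabla f\|^2$ and $\operatorname{dist}(\cdot,\mathcal C)^2$ are comparable. The gradient at $z_k$ for $k\in\Omega_1$, and at $v_k$ for $k\in\Omega_2$, is $O(d_k)$. Hence $f(x_k)-F^*=O(d_k^2)$. By (6),

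$$c_{k-1}-F^*=O(c_{k-1}-c_k).$$

As in [14], $c_k-F^*$ therefore decays geometrically. So does $\operatorname{dist}(x_k,\mathcal C)$.

**Step 3.** Fix a consecutive pair $(p,p')$ of the cycle, and use the notation $k,K,a,s$ of the previous proof. Here $s\ne p'$. Put

$$a_i=T^i(a),\qquad \ell=K-k-1,\qquad b_i=(k+1+i)(y_{k+1+i}-a_i)\quad(0\le i\le \ell).$$

By Step 2, $y_{k+1}-a=O(1/k)$, so $b_0$ is bounded. For $m=k+1+i<K$, equations (4) and (8) and Step 2 give

$$b_{i+1}=\Big(1+\frac1m\Big)M_ib_i+p'-a_{i+1}+o(1),$$

where $M_i$ is the average of $DT$ on the segment $[a_i,y_m]$. The $o(1)$ term is uniform in $i$ as $k\to\infty$.

The matrices $M_i$ are bounded. As $k,i\to\infty$, they tend to $M=I-\lambda_y\nabla^2f(s)$, and $\|M\|<1$. It follows that the $b_i$ are uniformly bounded, and that

$$b_i\to b:=(I-M)^{-1}(p'-s)\ne0\qquad\text{as }k,i\to\infty.$$

Since $\|T(y)-T(y')\|\ge(1-\lambda_yL)\|y-y'\|$ and $T(y_K)=x_K$, Step 2 gives $K\|y_K-s\|\to0$. Hence

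$$K(s-a_\ell)=b_\ell+o(1).\tag{10}$$

We have $a\ne s$. Otherwise $p'$ would be the midpoint of the distinct points $p,s\in\mathcal C$, contrary to (R). As $T$ is injective, $a_i\ne s$ for every $i$. Therefore (10) forces

$$\ell\to\infty\qquad\text{and}\qquad K\|a_\ell-s\|\to\|b\|>0.\tag{11}$$

**Step 4.** There is $\rho<1$ such that

$$\|a_{i+1}-s\|\le\rho\|a_i-s\|\quad\text{for all large }i.\tag{12}$$

By (11) and (12), $\ell=O(\log K)$. This holds for each pair of the cycle, so $k_{j+1}/k_j\to1$.

Let $(K,\ell)$ and $(K',\ell')$ belong to the same pair on two successive turns of the cycle. Then $K'/K\to1$, and (11) gives $\|a_{\ell'}-s\|/\|a_\ell-s\|\to1$. By (12), $\ell'=\ell$ on all late turns. This contradicts $\ell\to\infty$. ∎

In the convex case, neither (A) nor (R) is needed. The idea of subtracting the energies of two minimizers is taken from [5,7]. The rejected steps break the linear recursion used there, and we handle them by a projection argument.

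**Theorem 4.3** *If $f$ and $g$ in (P) are convex, then $\{x_k\}$ converges to a minimizer of $F$.*

*Proof* Let $S=\operatorname{argmin}F$ and $p\in S$. Apply the inequality [2]

$$F(z_{k+1})\le F(x)+\frac{\|x-y_{k+1}\|^2-\|x-z_{k+1}\|^2}{2\lambda_y}$$

at $x=x_k+(p-x_k)/t_k$. By (5) and $F(x_{k+1})\le F(z_{k+1})$, the energy

$$t_{k-1}^2(F(x_k)-\min F)+\frac{\|u_k-p\|^2}{2\lambda_y}$$

is nonincreasing, as in [11]. Hence $\{u_k\}$ is bounded and $\operatorname{dist}(x_k,S)\to0$. Subtracting two energies shows that $\langle u_k,p-p'\rangle$ converges for all $p,p'\in S$. So the projection of $u_k$ onto the affine hull of $S$ has a limit $\bar u$.

A rejected step does not increase the distance to any point of $S$. Let $\mathcal A$ be the set of $k$ such that step $k+1$ is accepted.

*Case 1:* $\sum_{k\in\mathcal A}1/t_k<\infty$. By (5), the accepted steps have summable lengths. Thus $\|x_k-p\|$ converges for each $p\in S$. Taking for $p$ an accumulation point proves the claim.

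*Case 2:* $\sum_{k\in\mathcal A}1/t_k=\infty$. Let $P_S$ be the projection onto $S$, and put $\bar p=P_S\bar u$. Then

$$\langle x_k-\bar p,u_{k+1}-\bar p\rangle=\langle P_Sx_k-\bar p,\bar u-\bar p\rangle+o(1)\le o(1).$$

For $k\in\mathcal A$, equation (5) now gives

$$\|x_{k+1}-\bar p\|^2\le\Big(1-\frac1{t_k}\Big)\|x_k-\bar p\|^2+\frac{o(1)}{t_k}.$$

Since the series diverges and the other steps do not increase the distance, $x_k\to\bar p$. ∎

## 5 The sharpness of the exponent 1/4

Fix $L>0$, $\lambda_x,\lambda_y\in(0,1/L)$, $\delta>0$ and $\eta\in[0,1)$. We write $x=(x^\xi,x^h)\in\mathbb R^2\times\mathbb R^m$.

Let $W$ be a smooth function on $\mathbb R^2$ and $Q$ a disc. A problem (P) on $\mathbb R^2\times\mathbb R^m$ is *$\mu$-close to $W$ on $Q$* if the following hold for all $x=(\xi,h)$ with $\xi\in Q$ and for $\lambda\in\{\lambda_x,\lambda_y\}$:

- $\|T_\lambda(x)^\xi-\xi+\lambda\nabla W(\xi)\|\le\mu$ and $F(x)\ge W(\xi)-\mu$;
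- if $\|h\|\le2$, also $\|T_\lambda(x)^h-h\|\le\mu$ and $F(x)\le W(\xi)+\mu$.

The next lemma gives a reflection cycle of length two that the method enters from its standard initialization. It is proved in Appendix B.

**Lemma 5.1** *There exist an even rational function $W$ without poles on $\mathbb R^2$, disjoint compact sets $D_0$, $D_+$ and $D_-=-D_+$ in a disc $Q$, a nonempty open set $O\subset\mathbb R^2$, and $\mu>0$ with the following properties.*

(a) *$W$ grows quadratically and $\|\nabla^2W\|\le L/2$. It has finitely many critical points, all nondegenerate. Its global minimizers are two points $\pm p\in\operatorname{int}D_\pm$, and these are its only critical points in $D_\pm$. Moreover $\pm3p\in D_\mp$, and $I-\lambda\nabla W$ maps $D_\pm$ into its interior for $\lambda\in\{\lambda_x,\lambda_y\}$.*

(b) *Let (P) be $\mu$-close to $W$ on $Q$, and let $x_0^\xi\in O$ and $\|x_0^h\|<1$. Then all $x_k^\xi$ and $y_k^\xi$ lie in $D_0\cup D_+\cup D_-$. For all large $k$, one of the sets $D_\pm$ contains $x_k^\xi$ and the other contains $y_{k+1}^\xi$ and $z_{k+1}^\xi$.*

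Thus every late accepted step moves the iterate from one of the sets $D_\pm$ to the other. We use the variable $h$ to force infinitely many accepted steps.

**Theorem 5.1** *Let $\mathcal B\subset\mathbb R^3$ be bounded. There is a coercive rational function $f$ without poles on $\mathbb R^3$, with $L$-Lipschitz gradient, such that for $g=0$:*

(1) *$f$ has finitely many critical points, and KŁ exponent $1/4$ at each of them;*

(2) *$f$ has exactly two global minimizers, and (R) holds at the level $\min f$;*

(3) *for almost every $x_0\in\mathcal B$, no iterate is critical, and the accumulation points of $\{x_k\}$ are exactly the two global minimizers.*

*Proof* Let

$$f(\xi,h)=W(\xi)+\psi(h),\qquad\psi(h)=\frac{\varepsilon h^4}{1+h^2}.$$

For small $\varepsilon>0$, the gradient is $L$-Lipschitz and the problem is $\mu$-close to $W$ on $Q$. Near a critical point $\bar x$,

$$|f-f(\bar x)|=O\big(\|\nabla W\|^2+|\psi'|^{4/3}\big)=O\big(\|\nabla f\|^{4/3}\big).$$

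This proves (1), and (2) follows from Lemma 5.1(a).

Replacing $F(x)$ by $R^2F(\hat x+x/R)$ preserves $L$ and maps runs to runs with the same parameters. It therefore suffices to prove (3) for $\mathcal B=O\times(-1,1)$. Write $h_k=x_k^h$ and $\zeta_k=z_k^h$.

**Step 1.** Fix a pattern of accepted and rejected steps up to step $k$. Then $h_k$ is a real analytic function of $h_0$. Its derivative at $0$ is $1$, because $\psi''(0)=0$. So it has countably many zeros. There are countably many finite patterns. After excluding countably many values of $h_0$, we thus have $h_k\ne0$ for all $k$, and no iterate is critical.

Suppose now that all late steps are rejected. By symmetry, assume that $x_k^\xi\in D_+$ and $h_k>0$ for large $k$.

**Step 2.** The sequence $x_k^\xi$ follows gradient descent for $W$, so it converges geometrically to $p$. The points $y_k^\xi$ lie in $D_-$ and satisfy (4) with

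$$\limsup_k k\|e_k^\xi\|\le\operatorname{diam}(D_+\cup D_-).$$

By Lemma 2.2(i), $y_k^\xi\to-p$. The gradient step is a strict contraction near $-p$, so $\limsup_kk\|z_k^\xi+p\|$ has a bound independent of $\varepsilon$ and $x_0$. Hence

$$\limsup_kk^2\big(W(z_k^\xi)-W(x_k^\xi)\big)\le C_0,\tag{13}$$

with $C_0$ independent of $\varepsilon$ and $x_0$.

**Step 3.** The sequence $h_k$ follows gradient descent for $\psi$ and decreases to $0$. Since $\psi'(h)=4\varepsilon h^3+O(h^5)$, we have $h_{k+1}^{-2}-h_k^{-2}\to8\lambda_x\varepsilon$. Therefore

$$h_k^2\sim\frac1{8\lambda_x\varepsilon k},\qquad\frac{h_{k-1}}{h_k}=1+\frac{1+o(1)}{2k}.$$

It follows that $y_{k+1}^h=\tau_k\zeta_k+m_kh_k$, where

$$m_k=1-\tau_k-\beta_k\Big(\frac{h_{k-1}}{h_k}-1\Big)=\frac{1+o(1)}{2k}.$$

The map $G(w)=w-\lambda_y\psi'(w)$ is odd and increasing. With $r_k=|\zeta_k|/h_k$, we get

$$r_{k+1}\le\frac{G\big((\tau_kr_k+m_k)h_k\big)}{h_{k+1}}.$$

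The bound $G(w)\le w$ for $w\ge0$ gives $r_{k+1}\le\big(1-\frac{1+o(1)}{2k}\big)r_k+\frac{1+o(1)}{2k}$, so $\{r_k\}$ is bounded. Expanding $G$ then gives

$$r_{k+1}\le r_k+\frac1{2k}\Big(1-r_k-\frac{\lambda_y}{\lambda_x}r_k^3+o(1)\Big).$$

The function $1-r-(\lambda_y/\lambda_x)r^3$ is strictly decreasing and has a zero $r_*\in(0,1)$. Since $\sum1/k=\infty$, we obtain $\limsup r_k\le r_*$. Thus

$$\liminf_kk^2\big(\psi(h_k)-\psi(\zeta_k)\big)\ge\frac{1-r_*^4}{64\lambda_x^2\varepsilon}.\tag{14}$$

**Step 4.** Choose $\varepsilon$ so small that the right side of (14) exceeds $C_0$. Then $f(z_k)<f(x_k)=f(v_k)$ for large $k$, which contradicts rejection. Hence infinitely many steps are accepted, and $x_k^\xi$ visits both $D_+$ and $D_-$ infinitely often.

By Theorem 3.1, the only possible accumulation points are $(\pm p,0)$ and the origin. The origin is excluded because $0\notin D_+\cup D_-$. ∎

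The smoothness of $F$ in Theorem 4.2 is also needed.

**Theorem 5.2** *Let $\lambda_x\le\lambda_y$, and let $\mathcal B\subset\mathbb R^4$ be bounded. There is a problem (P) on $\mathbb R^4$, with $f$ semialgebraic and $C^2$ and with $g$ finite, convex and polyhedral, such that:*

(1) *$F$ has exactly two global minimizers and is strongly convex near each, so it has KŁ exponent $1/2$ there;*

(2) *for almost every $x_0\in\mathcal B$, the accumulation points of $\{x_k\}$ are exactly these two minimizers.*

*Proof* **Step 1.** Rotate the plane so that $p=(a,0)$ with $a>0$. Let $\chi_\pm:\mathbb R^2\to[0,1]$ be compactly supported semialgebraic $C^2$ functions, equal to $1$ near $D_\pm$ and to $0$ near $D_0\cup D_\mp$. Put

$$g(\xi,h)=\kappa\big(|\xi_1-a|+|\xi_1+a|+|\xi_2|\big),$$

$$f(\xi,h)=W(\xi)-\frac{\kappa\xi_1^2}{2a}+\varepsilon\Big(\frac32\|h\|^2-\chi_+(\xi)\frac{h_1^2}{1+h_1^2}-\chi_-(\xi)\frac{h_2^2}{1+h_2^2}\Big).$$

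For small $\kappa,\varepsilon>0$, this is a problem (P) that is $\mu$-close to $W$ on $Q$. Near $p$,

$$F(\xi,0)=\text{const}+W(\xi)-\frac{\kappa(\xi_1-a)^2}{2a}+\kappa\|\xi-p\|_1,$$

and symmetrically near $-p$. For small $\kappa$, the points $\pm p$ are the only global minimizers of $F(\cdot,0)$ and its only critical points in $D_\pm$. The proximal gradient maps of $F(\cdot,0)$ preserve $D_\pm$ and, by soft thresholding, are constant near $\pm p$. Since $F(\xi,h)\ge F(\xi,0)+\varepsilon\|h\|^2/2$, the displayed formulas give (1). As before, it suffices to prove (2) for $x_0^\xi\in O$ and $\|x_0^h\|<1$.

**Step 2.** Write $x_k^h=(h_{k,1},h_{k,2})$ and $z_k^h=(\zeta_{k,1},\zeta_{k,2})$. The functions $\chi_\pm$ are locally constant wherever a gradient is evaluated. Fix a finite pattern of acceptances, and fix which of $D_0,D_+,D_-$ contains each evaluation point. Then $h_{k,i}$ is an analytic function of $h_{0,i}$. Its derivative at $0$ is a polynomial in $\varepsilon$ with constant term $1$.

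Choose $\varepsilon$ outside the countable set of roots of these polynomials. Then, for almost every $x_0$, we have $h_{k,i}\ne0$ for all $k$ and $i$.

**Step 3.** Suppose that all late steps are rejected, say with $x_k^\xi\in D_+$. The other case follows by exchanging the two coordinates of $h$. By Lemma 2.2(i) and Step 1, $x_k^\xi=p$ and $z_k^\xi=-p$ for large $k$.

Put $\rho=1-\lambda_x\varepsilon$ and $\hat\rho=1-3\lambda_y\varepsilon\in(0,\rho)$. The derivative of $\frac32w^2-w^2/(1+w^2)$ is $w\big(3-2(1+w^2)^{-2}\big)$. The second factor lies in $[1,3]$ and equals $1+O(w^2)$. Hence

$$h_{k,1}\sim c\rho^k\ \text{ with }c\ne0,\qquad h_{k,2}=O\big((1-3\lambda_x\varepsilon)^k\big).$$

Since $\lambda_y\ge\lambda_x$, we also have

$$|\zeta_{k+1,2}|\le\rho\tau_k|\zeta_{k,2}|+O\big((1-3\lambda_x\varepsilon)^k\big).$$

Thus $t_{k-1}|\zeta_{k,2}|\rho^{-k}$ is bounded, and $\zeta_{k,2}=o(\rho^k)$. For the first coordinate,

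$$\zeta_{k+1,1}=\hat\rho\big(\tau_k\zeta_{k,1}+(1-\tau_k)h_{k,1}+\beta_k(h_{k,1}-h_{k-1,1})\big).$$

Dividing by $h_{k+1,1}$ gives an affine recursion whose coefficient tends to $\hat\rho/\rho<1$. Therefore

$$\lim_k\Big|\frac{\zeta_{k,1}}{h_{k,1}}\Big|=\frac{\hat\rho(1-\rho)}{\rho(\rho-\hat\rho)}\le\frac{\lambda_x}{3\lambda_y-\lambda_x}\le\frac12.$$

Consequently

$$\lim_k\frac{F(z_k)-\min F}{F(x_k)-\min F}=\lim_k\frac{3\zeta_{k,1}^2}{h_{k,1}^2}\le\frac34,$$

which contradicts rejection. We conclude as in Theorem 5.1. ∎

**Remark.** We do not know whether (R) can be removed from Theorem 4.2. Theorems 4.1 and 4.2 make no assertion about problems with nonisolated critical points.

## A Proof of Lemma 2.2

(i) By (1), every accumulation point of an orbit in $K$ is a fixed point, so every orbit converges to $s$. The continuous functions $F\circ T^i$, $i\ge1$, decrease to $F(s)$ on $K$. By Dini's theorem they converge uniformly. Again by (1), $F(w)>F(s)$ for $w\in K\setminus\{s\}$. Compactness and lower semicontinuity now give $T^i\to s$ uniformly. The last assertion follows because $w_{i+m}-T^m(w_i)\to0$ for each fixed $m$.

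(ii) Choose $0<r'<r$ such that $s$ is the only critical point and the only minimizer in $B(s,r)$, and $T(B(s,r'))\subset B(s,r)$. For $\alpha$ slightly larger than $F(s)$, the set $K=\{x\in B(s,r):F(x)\le\alpha\}$ lies in $B(s,r')$. Hence $T(K)\subset K$. By continuity of $F\circ T$, the map $T$ sends a neighborhood of $s$ into $K$. By (i), $T^i\to s$ uniformly near $s$.

We may assume that $\varepsilon$ is small. Choose $m$ such that $T^m(B(s,\varepsilon/2))\subset B(s,\varepsilon/4)$ and $T^i(a)\in B(s,\varepsilon/4)$ for $i\ge m$. Since $T$ is Lipschitz, for small $\sigma$ we have

$$\|w_i-T^i(a)\|\le\varepsilon/4\quad(i\le2m),\qquad\|w_{i+m}-T^m(w_i)\|\le\varepsilon/4\quad(i\ge0).$$

By induction, $w_i\in B(s,\varepsilon/2)$ for all $i\ge m$, and the claim follows. ∎

## B Proof of Lemma 5.1

Throughout, $\lambda\in\{\lambda_x,\lambda_y\}$, $e=(1,0)$ and $e'=(0,1)$.

**Step 1. Two basins.** Let $\Gamma$ be the closed upper semicircle with center $e$ and radius $2$. It contains $3e$, $e+2e'$ and $-e$. Let $\Lambda=\{e-se':s\ge1\}$. The four closed sets $\pm\Gamma$, $\pm\Lambda$ are pairwise disjoint.

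Use polar coordinates $(\varrho,\omega)$ about $e$. Take $\alpha>0$ so small that the disjointness persists when $\Gamma$ is replaced by

$$\Sigma=\{|\varrho-2|\le\alpha,\ -\alpha\le\omega\le\pi+\alpha\}.$$

On $\Sigma$, put $V_0=4(\varrho-2)^2/\alpha^2+\phi(\omega)$. Here $\phi$ is smooth, its only critical point is a nondegenerate minimum $\phi(\pi)=0$, $\phi(0)<1$, and $\phi>1$ at both endpoints. Set $D_-=\{V_0\le1\}$ and $D_+=-D_-$. Then $\Gamma\subset\operatorname{int}D_-$ and $D_-\subset\operatorname{int}\Sigma$.

Multiply $V_0$ by a nonnegative cutoff that is supported in $\operatorname{int}\Sigma$ and equals $1$ near $D_-$. Add the reflected function, and multiply by a small constant. This gives a smooth, even, compactly supported $V\ge0$ that vanishes near $\Lambda$ and satisfies $\|\nabla^2V\|\le L/4$. Its only critical point in $D_\pm$ is the nondegenerate minimizer $\pm e$, where $V=0$.

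For noncritical $\xi$, we have $V(\xi-s\nabla V(\xi))<V(\xi)$ for $0<s\le\lambda$. Hence $I-\lambda\nabla V$ maps $D_\pm$ into its interior. Choose $r,\sigma>0$ such that

$$B(\xi-\lambda\nabla V(\xi),4r)\subset D_\pm\quad\text{for }\xi\in D_\pm,\qquad \Gamma+B(0,4r)\subset D_-,\tag{15}$$

$$V>2\sigma\quad\text{on }D_\pm\setminus B(\pm e,r).\tag{16}$$

**Step 2. Invariance.** Consider a problem (P) such that

$$\|T_\lambda(x)^\xi-x^\xi+\lambda\nabla V(x^\xi)\|\le r,\qquad F(x)\ge V(x^\xi)-\sigma\qquad\text{whenever }x^\xi\in D_+\cup D_-.\tag{17}$$

Let $N$ be so large that $(1-\beta_k)\operatorname{diam}(D_+\cup D_-)\le r$ for $k\ge N$. Suppose that a run satisfies

$$c_N<\sigma,\qquad x_N^\xi\in\operatorname{int}D_+,\qquad y_{N+1}^\xi\in\operatorname{int}D_-.\tag{18}$$

We show that the last assertion of (b) holds for all $k\ge N$.

For such $k$, we have $F(x_k)<\sigma$. By (16) and (17), $x_k^\xi\in D_\pm$ implies $x_k^\xi\in B(\pm e,r)$. Assume that $x_k^\xi\in D_+$ and $y_{k+1}^\xi\in D_-$; the opposite case is symmetric. By (15) and (17), $v_{k+1}^\xi\in D_+$ and $B(z_{k+1}^\xi,3r)\subset D_-$.

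- If step $k+1$ is rejected, then $x_{k+1}^\xi\in B(e,r)$. By (4), $\|y_{k+2}^\xi-z_{k+1}^\xi\|\le3r$, so $y_{k+2}^\xi\in D_-$.
- If it is accepted, then $x_{k+1}^\xi\in B(-e,r)$, and $y_{k+2}^\xi\in B(-3e,4r)\subset D_+$.

This completes the induction.

**Step 3. Motion on a constant slope.** Consider the planar recursion with $g=0$, constant gradient $-\gamma e'$, and an arbitrary pattern of acceptances. Write $x_k=x_0+\gamma a_ke'$ and $z_k=x_{k-1}+\gamma b_ke'$. The numbers $a_k,b_k$ depend on the pattern but not on $\gamma$.

By (5), $u_{k+1}=x_0+\gamma\lambda_yt_k^2e'$. With $E_k=a_k-\lambda_yt_{k-1}^2/2$, this gives

$$b_{k+1}=\frac{\lambda_y(t_k+1)}2-\frac{E_k}{t_k},\qquad E_{k+1}=\begin{cases}(1-1/t_k)E_k+\lambda_y/2&\text{if step }k+1\text{ is accepted},\\E_k+\lambda_x-\lambda_yt_k/2&\text{otherwise}.\end{cases}$$

Hence $E_k\le(\lambda_x+\lambda_y)k$ and $b_{k+1}\ge\lambda_yt_k/2-2(\lambda_x+\lambda_y)$. So there is $k_0$, independent of the pattern, such that $b_k>\lambda_x$ for $k\ge k_0$. For these $k$, the point $z_k$ is strictly further down the slope than $v_k$.

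Let $\mathcal P$ be the finite set of patterns that accept every step $k\ge k_0$. For these patterns $b_k\sim\lambda_yk/4$, and the values $a_k$ of any two of them differ by a bounded amount.

**Step 4. Entering the basins.** Let $U\ge0$ be smooth and even, with $U=0$ near $0$ and $U(s)=|s|$ for $|s|\ge1$. For large $N$, put

$$\gamma=\frac8{\lambda_yN},\qquad V_\gamma(\xi)=V(\xi)+\gamma U(\xi_2),\qquad x_0=e-\gamma a_N^*e',$$

where $a_N^*$ belongs to the pattern that accepts every step. Run the recursion for $V_\gamma$ with any pattern in $\mathcal P$. On $\{e-se':s\ge3/2\}$, the gradient is $-\gamma e'$. The formulas of Step 3 give, as $N\to\infty$,

$$x_{N-1}=e-2e'+o(1),\qquad y_N=e+O(\gamma).$$

They also place $v_N$ and all points of index less than $N$ on this ray, so their use is justified.

Since $\nabla V_\gamma(e)=0$, we get $z_N=e+O(\gamma)$. Therefore

$$V_\gamma(z_N)=O(\gamma^2)<(2+o(1))\gamma=V_\gamma(v_N),\qquad y_{N+1}=e+2e'+o(1).$$

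All steps up to $N$ have length at most $3$, so $V_\gamma(x_{N-j})\le3\gamma j$ for $1\le j\le N$. Hence

$$c_N\le\sum_{j=0}^N\eta^jV_\gamma(x_{N-j})=O(\gamma).$$

Fix a large $N$. For every pattern in $\mathcal P$, we then have (18), $y_N\in\operatorname{int}D_+$, and $V_\gamma(z_k)<V_\gamma(v_k)$ for $k_0\le k\le N$. Let $D_0$ be a compact neighborhood, disjoint from $D_\pm$, of the finitely many points generated on the ray. Let $Q$ be a disc centered at $0$ that contains $D_0\cup D_+\cup D_-$.

These are finitely many strict conditions on finitely many steps. They therefore persist for every problem that is $2\mu$-close to $V_\gamma$ on $Q$, provided that $\mu$ is small, $x_0^\xi$ lies in a small open neighborhood $O$ of the chosen point, and $\|x_0^h\|<1$. The $h$-components move by $O(\mu)$ during these steps, so their norms stay below $2$.

Whatever the algorithm decides before step $k_0$, induction shows that it accepts steps $k_0,\dots,N$. It thus follows a pattern in $\mathcal P$ up to step $N$, and (18) holds. For small $\gamma$ and $\mu$, condition (17) holds too. By Step 2, the conclusion of (b) holds for every such problem.

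**Step 5. Rational approximation.** Multiply the term $\gamma U$ by $\chi(\xi/R)$, where $\chi$ is a fixed nonnegative radial cutoff and $R\ge1$ is so large that this factor equals $1$ near $Q$. The Hessian of the product is $O(\gamma)$, uniformly in $R$. Then subtract a small positive multiple of an even bump function with values in $[0,1]$, supported in $B(e,r)\cup B(-e,r)$ and equal to $1$ near $\pm e$. The result $W_1$ is smooth, even and compactly supported. Its minimum is negative and is attained exactly at $\pm e$.

Transfer $W_1$ to the sphere by stereographic projection, approximate it in $C^2$ by a polynomial, transfer back, and take the even part. The inverse stereographic projection is rational and has bounded first and second derivatives. We obtain an even rational function $W_2$ without poles that is arbitrarily close to $W_1$, uniformly on $\mathbb R^2$ and with two derivatives.

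Finally, let $W(\xi)=W_2(\xi)+\langle A\xi,\xi\rangle$, with $A$ small, symmetric and positive definite. The map $(\xi,A)\mapsto\nabla W(\xi)$ is a submersion for $\xi\ne0$. By Sard's theorem, for almost every $A$ all nonzero critical points are nondegenerate. The Hessian at $0$ is also nonsingular for almost every $A$. The critical points lie in a bounded set, so there are finitely many.

The function $W$ is close to $V$ in $C^2(D_+\cup D_-)$. Thus (a) holds when $N$ is large and the later perturbations are small. We can also make $W$ so close to $V_\gamma$ in $C^1(Q)$ that every problem $\mu$-close to $W$ is $2\mu$-close to $V_\gamma$. This gives (b). ∎
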